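# The Dual Estimate of Accelerated Smoothed Gap Reduction: Convergence, a Sharp Exponent, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated smoothed gap reduction method (ASGARD) of Tran-Dinh, Fercoq and Cevher stores no multiplier, but each primal iterate determines a dual estimate. This estimate is known to be bounded and has been observed to converge. We prove that it converges on every convex problem that has a saddle point and is definable in an o-minimal structure. The limit is the dual solution nearest to the smoothing center, and no growth, smoothness or uniqueness assumption is needed. On semialgebraic problems the convergence is polynomial. Up to an arbitrarily small loss in the exponent, it is as fast as the slowest of the primal distance, a smoothing bias, and $k^{-1/4}$. The exponent $1/4$ is sharp. Convexity alone is not enough: we construct a Lipschitz convex problem in six variables on which the dual estimate has no limit. An arbitrarily small slowdown of the homotopy restores convergence.

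## 1. Introduction

We consider the convex template

$$P^\star:=\min_{x\in\mathbb R^n}\{P(x):=f(x)+g(Ax)\},\tag{1}$$

where $f$ and $g$ are proper, closed and convex, and $A$ is a matrix. Its dual is

$$D^\star:=\max_y\{-f^*(-A^\top y)-g^*(y)\}.\tag{2}$$

Taking for $g$ the indicator of a point $c$ gives the constrained problem

$$f^\star:=\min_x\{f(x)\mid Ax=c\}.\tag{3}$$

Nesterov's smoothing [12] with center $\dot y$ replaces $P$ by $P_\beta:=f+g_\beta\circ A$, where

$$g_\beta(u):=\max_y\big\{\langle u,y\rangle-g^*(y)-\tfrac\beta2\|y-\dot y\|^2\big\}.$$

We write $y^*_\beta(u)$ for the maximizer. ASGARD [15] takes one accelerated proximal-gradient step on each $P_{\beta_k}$, with $\beta_k$ of order $1/k$. Its iterate $\bar x^k$ determines the *dual estimate* $\bar y^k:=y^*_{\beta_k}(A\bar x^k)$. In [15, Sections 2.5 and 5.4], this estimate is proved to be bounded, is reported to converge in experiments, and serves as the new center at a restart.

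Exact minimization of $P_\beta$ amounts to Tikhonov regularization of (2), which selects the dual solution nearest to $\dot y$. An error $\varepsilon$ in this minimization can move the dual estimate by $\sqrt{2\varepsilon/\beta}$. For ASGARD, the known bound on $\varepsilon$ has the same order as $\beta$, so it gives no convergence.

We therefore ask: *does a homotopy running at this speed follow its smoothed problems closely enough to select a multiplier, and if so, how fast?*

### 1.1. Our approach

*Rescaling.* In the variable $k\bar x^k$, ASGARD describes a particle in a convex potential whose sublevel sets expand with time. The dual estimate converges if the particle loses all its excess energy.

*Self-similarity.* For definable data, these sublevel sets expand asymptotically by linear maps with a symmetric limit. After a thickening that the algorithm cannot distinguish, they expand in every direction.

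*Virial identity.* Summing the equation of motion against these linear maps shows that expansion removes energy at a definite rate. For general convex data, the particle can instead keep moving its energy to a direction that is not currently expanding.

### 1.2. Our contributions

(a) (*Convergence*) On definable problems, and for both parameter rules of [15], $\bar y^k$ converges to the projection of $\dot y$ onto the dual solution set. The smoothed problems are solved to accuracy $o(1/k)$. For (3), this gives the exact leading terms of the objective residual and the feasibility gap.

(b) (*Rates*) We determine the decay exponent of a primal-dual residual on every definable instance, up to a universal threshold. On semialgebraic instances this exponent is positive. The threshold corresponds to a dual error of $k^{-1/4}$ and cannot be improved.

(c) (*General convex problems*) The dual estimate can fail to converge even under Slater's condition and uniqueness of the primal solution. It always converges for a family of schedules in which $k\beta_k\to\infty$ arbitrarily slowly.

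### 1.3. Paper organization

Section 2 presents the method and its energy. Section 3 proves the convergence theorem, and Section 4 shows its limits. Section 5 compares the results with earlier work. The longer proofs are in the appendix.

## 2. Smoothed residual and energy

### 2.1. Notation and basic assumption

All vector norms are Euclidean, and $\mathbb B$ is the closed unit ball. The letter $C$ denotes constants independent of the iteration index.

**Assumption A.1.** The solution sets $\mathcal X^\star$ of (1) and $\mathcal Y^\star$ of (2) are nonempty, and $P^\star=D^\star$.

This assumption holds throughout. Let $y^\dagger$ be the projection of $\dot y$ onto $\mathcal Y^\star$, and define

$$\Gamma_\beta(x):=\frac{P_\beta(x)-P^\star}{\beta}+\frac12\|y^\dagger-\dot y\|^2\ \ge\ \frac12\|y^*_\beta(Ax)-y^\dagger\|^2.\tag{4}$$

The inequality is from [15, Section 2.5]. It follows from strong concavity in the definition of $g_\beta$ and from $f(x)+\langle Ax,y^\dagger\rangle-g^*(y^\dagger)\ge P^\star$.

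A function is *definable* if its epigraph belongs to a fixed o-minimal structure on the real field [8]. This covers all semialgebraic data, including linear, second-order cone and semidefinite programs. It also covers data built from these with exponentials and logarithms. We use four standard facts:

- First-order formulas preserve definability, and a definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable real function on a half-line has a limit in $[-\infty,\infty]$ at infinity.
- A definable family of nonempty sets has a definable selection.
- A semialgebraic function tending to zero as $\beta\downarrow0$ is $O(\beta^\nu)$ for some $\nu>0$.

### 2.2. The method

Fix $\beta_1>0$, a positive $L\ge\|A\|^2$, and $\tilde x^0=\bar x^0$. For $k\ge1$, ASGARD computes

$$\begin{aligned}
\hat x^{k-1}&:=(1-\tau_{k-1})\bar x^{k-1}+\tau_{k-1}\tilde x^{k-1},\\
\hat y^k&:=y^*_{\beta_k}(A\hat x^{k-1}),\\
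\bar x^k&:=\operatorname{prox}_{\beta_kf/L}\big(\hat x^{k-1}-\beta_kL^{-1}A^\top\hat y^k\big),\\
\tilde x^k&:=\tilde x^{k-1}-\tau_{k-1}^{-1}(\hat x^{k-1}-\bar x^k).
\end{aligned}$$

We describe the parameters by a *schedule* $1=h_1\le h_2\le\cdots$, setting

$$s_k:=h_1+\dots+h_k,\qquad\tau_{k-1}:=h_k/s_k,\qquad\beta_k:=\beta_1h_k^2/s_k.$$

A schedule is *critical* if $h_k\to h<\infty$ and $h-h_k=O(1/k)$. In that case $\beta_k\sim\beta_1h/k$.

Both Euclidean rules of [15] are critical. The *simple rule* $\tau_k=1/(k+1)$, $\beta_k=\beta_1/k$ corresponds to $h_k\equiv1$. The *cubic rule* is $\tau_k^2(1+\tau_k)=\tau_{k-1}^2(1-\tau_k)$ with $\beta_{k+1}=\beta_k/(1+\tau_k)$. It corresponds to $h_{k+1}^2=h_k^2/(1-\tau_k^2)$, where $\tau_k\le2/(k+2)$.

### 2.3. The rescaled iteration and its properties

We make three normalizations, all of which commute with the algorithm:

- Moving the term $\langle\dot y,Ax\rangle$ from $g$ to $f$ gives $\dot y=0$.
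- Using the variables $\sqrt{L/\beta_1}\,x$ and $\sqrt{\beta_1}\,y$ gives $\beta_1=L=1$ and $\|A\|\le1$.
- Translating any chosen solution to the origin and subtracting constants gives $f(0)=g(0)=P^\star=0$.

Then $f^*,g^*\ge0$, and $y\in\mathcal Y^\star$ exactly when $f^*(-A^\top y)+g^*(y)=0$. The lemmas and proofs use this normalization.

Put $v_k:=s_k\bar x^k$, $v_0:=0$ and $p_k:=\tilde x^k$. Let $\xi_k\in\partial f(\bar x^k)$ be the subgradient produced by the proximal step, and set

$$\begin{aligned}
\hat e_k&:=\xi_k+A^\top\hat y^k,&\hat\delta_k&:=f^*(\xi_k)+g^*(\hat y^k)\ge0,\\
\bar e_k&:=\xi_k+A^\top\bar y^k,&\bar\delta_k&:=f^*(\xi_k)+g^*(\bar y^k)\ge0.
\end{aligned}$$

The algorithm becomes

$$p_k=p_{k-1}-h_k\hat e_k,\qquad v_k=v_{k-1}+h_kp_k.\tag{5}$$

The potential is $V_k(w):=s_kP_{\beta_k}(w/s_k)$, that is,

$$V_k(w)=\sup_{\xi,y}\Big\{\langle\xi+A^\top y,w\rangle-s_k\big(f^*(\xi)+g^*(y)\big)-\tfrac{h_k^2}2\|y\|^2\Big\}.\tag{6}$$

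The first lemma refines the Lyapunov estimate of [15] by keeping its dissipation terms.

**Lemma 1.** For every schedule, $E_k:=V_k(v_k)+\frac12\|p_k\|^2$ satisfies, for $k\ge2$,

$$E_{k-1}-E_k\ge h_k\hat\delta_k+\tfrac{h_k^2}2\|\bar e_k\|^2+\tfrac{h_{k-1}^2}2\|\hat y^k-\bar y^{k-1}\|^2+\tfrac{h_k^2-h_{k-1}^2}2\|\hat y^k\|^2.\tag{7}$$

For a critical schedule, define

$$u_k:=V_k(v_k)+\tfrac{h^2}2\|y^\dagger\|^2,\qquad\mathcal E_k:=u_k+\tfrac12\|p_k\|^2,\qquad W(t,w):=h^2\Gamma_{h^2/t}(w/t).$$

The function $W(t,\cdot)-\frac{h^2}2\|y^\dagger\|^2$ is the supremum (6) with $(t,h)$ in place of $(s_k,h_k)$. Hence $W$ is nonincreasing in $t$, and

$$0\le W(s_k,v_k)\le u_k,\qquad0\le\Gamma_{\beta_k}(\bar x^k)\le u_k.\tag{8}$$

**Lemma 2.** For a critical schedule, the following statements hold.

(a) The sequence $\bar x^k$ converges to some $x^\infty\in\mathcal X^\star$. The sequence $\bar y^k$ is bounded, and its cluster points lie in $\mathcal Y^\star$. For semialgebraic data, $\operatorname{dist}(\bar x^k,\mathcal X^\star)$ decays at least polynomially.

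(b) For all $t>0$ and all $w$,

$$W(t,w)\ge u_k+\langle\hat e_k,w-v_k\rangle-(t-s_k)\hat\delta_k-C\big(\|\hat e_k\|^2+1/k\big).\tag{9}$$

(c) For $j\ge2$, we have $\sum_{k>j}\|\hat e_k\|^2\le C(\mathcal E_{j-1}+\|\bar x^j\|^2+1/j)$.

(d) If $\mathcal E_k\to0$, then $\|\bar x^k\|\le C\big(\operatorname{dist}(\bar x^k,\mathcal X^\star)+k^{-1}\sum_{i\le k}\mathcal E_i\big)$.

(e) The *smoothing bias*

$$\Delta(\beta):=\min_x\{\Gamma_\beta(x)+\|x-x^\infty\|^2\}$$

tends to zero as $\beta\downarrow0$.

The bias depends on the run only through $x^\infty$, and it vanishes if $\dot y\in\mathcal Y^\star$.

## 3. Convergence on definable problems

In this section, $f$ and $g$ are definable, the schedule is critical, and the origin is placed at $x^\infty$.

### 3.1. Expansion and energy loss

The first lemma is purely geometric. It maps a sublevel set at time $t$ into a sublevel set at time $\lambda t$ by an expanding affine map, up to a small error.

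**Lemma 3.** Fix rationals $0\le\eta_1<\eta_2<1/2$ and $a\in(0,1/2)$. Fix reals $B>0$, $\lambda\in(1,2]$ and $\varepsilon\in(0,1/2)$. For all large $t$ and all $\ell\in[t^{-\eta_2},Bt^{-\eta_1}]$, there are a matrix $\Lambda$ and a vector $d$ with the following properties.

(i) $\|\Lambda\|\le2$, $\|d\|\le5\varepsilon t\sqrt\ell$, and $\langle\Lambda p,p\rangle\ge(1-2\varepsilon)\lambda^a\|p\|^2$ for all $p$.

(ii) Whenever $\|v\|\le\varepsilon t\sqrt\ell$ and $W(t,v)\le2\ell$, some $w$ satisfies

$$\|w-\Lambda v-d\|\le(\lambda t)^a,\qquad W(\lambda t,w)\le\lambda^{-\eta_1}W(t,v)+4\varepsilon\ell.$$

The next lemma converts this expansion into a restriction on slow decay of the energy.

**Lemma 4.** Let $0\le\eta_1<\eta_2<1/2$ be rational. Suppose that, along an infinite set of integers $N$ and with $\ell:=\mathcal E_N$,

(i) $N^{-\eta_2}\le\ell\le CN^{-\eta_1}$, and $k^{\eta_2}\mathcal E_k\le N^{\eta_2}\ell$ for all $k\le N$;

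(ii) $\max_{N/2\le k\le N}\big(\|\bar x^k\|^2+\Delta(\beta_k)\big)=o(\ell)$.

Then

$$3(\eta_2-\eta_1)\ge1-\eta_1-\eta_2.\tag{10}$$

### 3.2. Convergence analysis

Define the residual

$$R_k:=\Gamma_{\beta_k}(\bar x^k)+\|\tilde x^k-x^\infty\|^2.$$

By (4), we have $\|\bar y^k-y^\dagger\|^2\le2R_k$ and $P_{\beta_k}(\bar x^k)-\inf P_{\beta_k}\le\beta_kR_k$.

**Theorem 5.** Let $f$ and $g$ be definable, and run ASGARD with a critical schedule.

(a) We have $R_k\to0$. In particular,

$$\bar y^k\to y^\dagger,\qquad\tilde x^k\to x^\infty,\qquad P_{\beta_k}(\bar x^k)-\inf P_{\beta_k}=o(1/k).$$

(b) Suppose that, for some $\nu>0$,

$$\operatorname{dist}(\bar x^k,\mathcal X^\star)^2+\Delta(\beta_k)=O(k^{-\nu}).\tag{11}$$

Then, for every $\eta<\min\{\nu,1/2\}$,

$$R_k=O(k^{-\eta}),\qquad\|\bar y^k-y^\dagger\|=O(k^{-\eta/2}).$$

Conversely, $R_k=O(k^{-\nu})$ with $\nu\le1$ implies (11).

(c) If $f$ and $g$ are semialgebraic, then (11) holds for some $\nu>0$.

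*Proof.* The normalization changes $R_k$ and the quantities in (11) only by bounded factors. After normalization, $R_k\le2\mathcal E_k$ by (8). Call $N$ a *record* if $N^{\eta_2}\mathcal E_N=\max_{k\le N}k^{\eta_2}\mathcal E_k$.

(a) The sequence $\mathcal E_k$ is nonincreasing. Suppose its limit is positive, and take $\eta_1=0$, $\eta_2=1/10$. There are infinitely many records, and the large ones satisfy hypothesis (i) of Lemma 4. Hypothesis (ii) holds because $\bar x^k\to0$ and $\Delta(\beta_k)\to0$. But (10) is false for these exponents. Hence $\mathcal E_k\to0$.

(b) Let $\eta_0:=\sup\{\eta\ge0:\mathcal E_k=O(k^{-\eta})\}$, and suppose that $\eta_0<\min\{\nu,1/2\}$. Choose rationals

$$0\le\eta_1\le\eta_0<\eta_2<\min\{\nu,1/2\}$$

with $\mathcal E_k=O(k^{-\eta_1})$, and so close together that (10) fails. Since $k^{\eta_2}\mathcal E_k$ is unbounded, hypothesis (i) holds at infinitely many records $N$.

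For $N/2\le k\le N$, the record property gives $k^{-1}\sum_{i\le k}\mathcal E_i=O(\ell)$. Lemma 2(d) and (11) then give

$$\|\bar x^k\|^2+\Delta(\beta_k)=O(N^{-\nu}+\ell^2)=o(\ell).$$

This contradicts Lemma 4.

For the converse, (5) gives $\bar x^k=s_k^{-1}\sum_{i\le k}h_i\tilde x^i$, so $\|\bar x^k\|^2=O(k^{-\nu})$. Now take $x=\bar x^k$ in the definition of $\Delta(\beta_k)$.

(c) The function $\Delta$ is semialgebraic and tends to zero, so it decays at least polynomially. Lemma 2(a) handles the distance. ∎

By (7), $\|\hat y^k-\bar y^{k-1}\|^2\le2\mathcal E_{k-1}$. Thus the dual vectors $\hat y^k$ computed by the algorithm have the same limit and obey the same bounds.

**Corollary 6.** For problem (3) with definable $f$ and a critical schedule,

$$\frac{A\bar x^k-c}{\beta_k}\to y^\dagger-\dot y,\qquad\frac{f(\bar x^k)-f^\star}{\beta_k}\to-\langle y^\dagger,y^\dagger-\dot y\rangle.$$

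*Proof.* Here $A\bar x^k-c=\beta_k(\bar y^k-\dot y)$, and

$$g_{\beta_k}(A\bar x^k)/\beta_k=\langle\dot y,\bar y^k-\dot y\rangle+\tfrac12\|\bar y^k-\dot y\|^2.$$

Substitute these identities into $\Gamma_{\beta_k}(\bar x^k)\to0$ and use $\bar y^k\to y^\dagger$. ∎

The $O(1/k)$ feasibility bound of [15] therefore has the exact order on every definable instance with $\dot y\notin\mathcal Y^\star$. The leading constant depends on neither $\bar x^0$ nor $L$. If $\dot y\in\mathcal Y^\star$, both errors are $o(1/k)$.

## 4. Limits of the convergence theory

The first result shows that the threshold $1/2$ in Theorem 5(b) is sharp, even for the dual error alone.

**Theorem 7.** For every $\sigma>0$, there are a semialgebraic instance of (3) in $\mathbb R^2$ and a starting point for which the simple rule satisfies (11) with $\nu=6/5$, but

$$\limsup_{k\to\infty}k^{1/4+\sigma}\|\bar y^k-y^\dagger\|=\infty.$$

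The second shows that definability cannot be dropped, or replaced by condition (11).

**Theorem 8.** There is an instance of (3) in $\mathbb R^6$ with a finite Lipschitz convex objective, two equality constraints and a unique solution, on which the following holds. For the simple rule and a suitable starting point, (11) holds with $\nu=1/2$, but

$$\liminf_{k\to\infty}\|\bar y^k-y^\dagger\|=0,\qquad\limsup_{k\to\infty}\|\bar y^k-y^\dagger\|\ge\tfrac1{10}.$$

This failure disappears when the homotopy is slightly slower.

**Proposition 9.** Suppose that $h_k\to\infty$ and $h_{k+1}-h_k\to0$. Then $\Gamma_{\beta_k}(\bar x^k)\to0$ and $\bar y^k\to y^\dagger$ for all convex data satisfying Assumption A.1.

Since $\beta_k\le\beta_1h_k^2/k$, the resulting $O(\beta_k)$ errors for (3) exceed $O(1/k)$ by an arbitrarily slowly growing factor.

## 5. A comparison with existing results

*Guarantees for ASGARD.* The original analysis [15] gives primal rates and boundedness of $\bar y^k$. Tran-Dinh [13] proves $O(1/k)$ bounds for a restricted gap and, when $f^*$ is Lipschitz, for the dual objective. Both use an averaged dual sequence. The method of [14] moves the center in an outer loop, and [4] gives objective rates for a related variable smoothing scheme. We know of no earlier work that identifies the limit of the unaveraged estimate, bounds its rate, or shows that it can fail to converge.

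*Accelerated multiplier and diagonal methods.* Convergence of primal-dual iterates of accelerated augmented Lagrangian methods is studied in [6, 9]. Those methods have an explicit multiplier recursion. The energy $E_k$ of ASGARD is the same for every dual solution, so comparing two dual solutions in the manner of Opial gives no information. The diagonal schemes of [5] obtain little-$o$ rates and primal convergence using damping above the critical level. Proposition 9 is in that spirit, and in the spirit of slow Tikhonov regularization [1]. Theorem 5 has no excess damping available.

*Proof techniques.* The primal convergence in Lemma 2(a) adapts the argument of Jang and Ryu [10] and Boţ, Fadili and Nguyen [7] for Nesterov's method. Position-velocity cross terms are classical, and [2] uses them to obtain sharp rates under a scalar homogeneity inequality. We use a matrix cross term and derive the required anisotropic homogeneity from definability.

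*Counterexamples.* Bolte and Pauwels [3] give many convex counterexamples to properties of tame problems. Potentials made of walls are used in [16] to obtain nonconvergent Nesterov trajectories at small damping. In Theorem 8, the primal sequence converges and keeps its $O(1/k)$ guarantees while the dual estimate fails to converge.

*Scope.* The constants in Theorem 5 depend on the instance and are not explicit. Theorems 7 and 8 are proved for the simple rule only.

## Appendix A. Proofs of the technical results

We use the following fact twice. For every $\varepsilon>0$, there is $M>0$ such that, for all $\xi$ and $y$,

$$\|y\|^2+M\big(f^*(\xi)+g^*(y)+\|\xi+A^\top y\|^2\big)\ge\|y^\dagger\|^2-\varepsilon.\tag{12}$$

Otherwise, violating pairs for $M\to\infty$ would be bounded. By lower semicontinuity, a cluster point would give a dual solution of norm smaller than $\|y^\dagger\|$.

### A.1. The proof of Lemma 1: Energy dissipation

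The pair $(\xi_k,\bar y^k)$ attains (6) at $w=v_k$, so

$$V_k(v_k)=\langle\bar e_k,v_k\rangle-s_k\bar\delta_k-\tfrac{h_k^2}2\|\bar y^k\|^2.\tag{13}$$

The vector $\hat y^k$ maximizes the $y$-part of (6) at $w=s_k\hat x^{k-1}=v_k+h_k^2\hat e_k$. Comparing it with $\bar y^k$ by strong concavity gives

$$V_k(v_k)\le\langle\hat e_k,v_k\rangle-s_k\hat\delta_k-\tfrac{h_k^2}2\|\hat y^k\|^2-h_k^2\langle\hat e_k,\bar e_k-\hat e_k\rangle-\tfrac{h_k^2}2\|\bar y^k-\hat y^k\|^2.$$

Since $\|\bar e_k-\hat e_k\|\le\|\bar y^k-\hat y^k\|$, we obtain

$$V_k(v_k)\le\langle\hat e_k,v_k\rangle-s_k\hat\delta_k-\tfrac{h_k^2}2\|\hat y^k\|^2+\tfrac{h_k^2}2\big(\|\hat e_k\|^2-\|\bar e_k\|^2\big).\tag{14}$$

Inserting $(\xi_k,\hat y^k)$ into (6) at index $k-1$, again with strong concavity, gives

$$V_{k-1}(v_{k-1})\ge\langle\hat e_k,v_{k-1}\rangle-s_{k-1}\hat\delta_k-\tfrac{h_{k-1}^2}2\|\hat y^k\|^2+\tfrac{h_{k-1}^2}2\|\hat y^k-\bar y^{k-1}\|^2.$$

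Finally, (5) gives

$$\tfrac12\|p_{k-1}\|^2-\tfrac12\|p_k\|^2=\langle\hat e_k,v_k-v_{k-1}\rangle+\tfrac{h_k^2}2\|\hat e_k\|^2.$$

Combining the last three displays proves (7). ∎

### A.2. The proof of Lemma 2: Properties of critical schedules

By (4), (7) and (8), the sequences $p_k$, $\bar y^k$, $\hat y^k$ and $\Gamma_{\beta_k}(\bar x^k)$ are bounded. So is $\bar x^k$, which is a weighted mean of the $p_i$. Moreover, $\bar e_k\to0$ and $\sum h_k\hat\delta_k<\infty$.

(a) For a large constant $B$, we have $\operatorname{dist}(\bar x^k,\mathcal X^\star)\le\varrho(\beta_k)$, where

$$\varrho(\beta):=\sup\{\operatorname{dist}(x,\mathcal X^\star):\|x\|\le B,\ \Gamma_\beta(x)\le B\}.$$

The closed functions $P_\beta$ increase to $P$ as $\beta\downarrow0$, so compactness gives $\varrho(\beta)\to0$. For semialgebraic data, $\varrho$ is semialgebraic and decays at least polynomially.

For $x^\star\in\mathcal X^\star$, Fenchel's inequality gives $\langle\hat e_k,x^\star\rangle\le\hat\delta_k$. Therefore, for $k\ge2$,

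$$\langle p_{k-1}-p_k,x^\star\rangle\le h_k\hat\delta_k\le\mathcal E_{k-1}-\mathcal E_k.\tag{15}$$

Thus $\langle p_k,x^\star\rangle$ converges, and so does its weighted mean $\langle\bar x^k,x^\star\rangle$. Two cluster points $x',x''$ of $\bar x^k$ are solutions, and $\langle x'-x'',x^\star\rangle=0$ for $x^\star=x'$ and $x^\star=x''$. Hence $x'=x''$.

For the dual assertion, pass to the limit in $\bar e_k-A^\top\bar y^k\in\partial f(\bar x^k)$ and $A\bar x^k-\beta_k\bar y^k\in\partial g^*(\bar y^k)$.

(b) Insert $(\xi_k,\hat y^k)$ into the supremum defining $W(t,w)$, subtract (14), and use $h^2-h_k^2=O(1/k)$.

(c) Compare the maximizers $(\xi_k,\bar y^k)$ and $(\xi_{k-1},\bar y^{k-1})$ in the two suprema defining $V_k(v_k)$ and $V_{k-1}(v_{k-1})$. Adding the resulting inequalities and dividing by $h_k$ gives

$$h^{-1}\|\bar y^k-\bar y^{k-1}\|^2\le\langle p_k,\bar e_k-\bar e_{k-1}\rangle+\bar\delta_{k-1}-\bar\delta_k+C(h_k^2-h_{k-1}^2).$$

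The inner product equals $\langle p_k,\bar e_k\rangle-\langle p_{k-1},\bar e_{k-1}\rangle+h_k\langle\hat e_k,\bar e_{k-1}\rangle$. Also, (13) and $u_j\ge0$ give $\bar\delta_j\le\|\bar e_j\|\|\bar x^j\|+C/j$.

Put $Q:=\mathcal E_{j-1}+\|\bar x^j\|^2+1/j$ and $Z:=\sum_{k=j+1}^K\|\hat e_k\|^2$. Summation, (7) and the Cauchy–Schwarz inequality give

$$\sum_{k=j+1}^K\|\bar y^k-\bar y^{k-1}\|^2\le C\big(Q+\sqrt{QZ}\big).$$

Since $\hat e_k=\bar e_k+A^\top(\hat y^k-\bar y^{k-1})-A^\top(\bar y^k-\bar y^{k-1})$, another use of (7) gives $Z\le C(Q+\sqrt{QZ})$. Hence $Z\le CQ$, uniformly in $K$.

(d) If $\mathcal E_k\to0$, then $p_k\to0$, and summing (15) gives $\langle p_k,x^\star\rangle\le\mathcal E_k$. Thus

$$\langle\bar x^k,x^\star\rangle\le\frac hk\sum_{i\le k}\mathcal E_i\qquad(x^\star\in\mathcal X^\star).$$

Choose finitely many nonzero solutions whose directions form a $1/2$-net of the directions of all nonzero solutions. Let $x'$ be the projection of $\bar x^k$ onto $\mathcal X^\star$. If $x'\ne0$, one of the chosen solutions $z$ satisfies

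$$\tfrac12\|x'\|\le\frac{\langle x',z\rangle}{\|z\|}\le\frac{\langle\bar x^k,z\rangle}{\|z\|}+\operatorname{dist}(\bar x^k,\mathcal X^\star).$$

The triangle inequality finishes the proof.

(e) Since $g_\beta$ is finite, Fenchel duality gives

$$\inf\Gamma_\beta=\tfrac12\|y^\dagger\|^2-\min_y\Big\{\tfrac12\|y\|^2+\beta^{-1}\big(f^*(-A^\top y)+g^*(y)\big)\Big\}.$$

This tends to zero by (12). With the origin at $x^\infty$, we can therefore choose $t_0$ and $w$ with $W(t_0,w)$ arbitrarily small. As $t\to\infty$, the value $W(t,w)$ does not increase and $w/t\to0$. Hence $\Delta(h^2/t)\to0$. ∎

### A.3. The proof of Lemma 3: Asymptotic self-similarity

*Reduction to a curve.* The pairs $(t,\ell)$ for which the conclusion fails form a definable set. If they occur for arbitrarily large $t$, there is a definable function $\ell(t)$ giving a failing pair for every large $t$. For each such pair, some $v$ satisfies the hypotheses of (ii), since otherwise $\Lambda=\lambda I$ and $d=0$ would work.

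Consider the compact convex sets

$$\mathcal C_t:=\big\{(w+b,r):\ \|w\|\le\varepsilon t\sqrt{\ell(t)},\ \ \|b\|\le t^a,\ \ W(t,w)\le r\ell(t),\ \ r\le3\big\}.$$

The slice $C_t$ at $r=3$ is also the projection of $\mathcal C_t$ onto $\mathbb R^n$. It contains a ball of radius $t^a$ and lies in $(1+o(1))\varepsilon t\sqrt{\ell(t)}\,\mathbb B$.

*The linear maps.* By John's theorem [11], the ellipsoid of maximal volume in $C_t$ satisfies

$$c_t+M_t\mathbb B\subset C_t\subset c_t+nM_t\mathbb B.$$

Choose $M_t=O_tD_t$ definably, with $O_t$ orthogonal and $D_t$ positive diagonal. The diagonal entries of $D_t$ lie between $t^a/n$ and $Ct$.

For a positive definable function $\varphi$, the ratio $\varphi(\lambda t)/\varphi(t)$ has a limit. Iterating along $t=\lambda^j$ shows that power bounds on $\varphi$ give the corresponding bounds on this limit. Thus $D_{\lambda t}D_t^{-1}$ converges to a diagonal matrix with entries in $[\lambda^a,\lambda]$. Likewise, $\ell(\lambda t)/\ell(t)$ converges to a number at most $\lambda^{-\eta_1}$.

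The bounded definable matrix $O_t$ converges as well. Consequently,

$$M_{\lambda t}M_t^{-1}=O_{\lambda t}D_{\lambda t}D_t^{-1}O_t^\top$$

converges to a symmetric matrix with spectrum in $[\lambda^a,\lambda]$. For large $t$, property (i) therefore holds for

$$\Lambda:=(1-\varepsilon)M_{\lambda t}M_t^{-1},\qquad d:=c_{\lambda t}-\Lambda c_t.$$

*The limit shape.* The normalized sets

$$\widetilde{\mathcal C}_t:=\{(M_t^{-1}(v-c_t),r):(v,r)\in\mathcal C_t\}$$

lie in $n\mathbb B\times[0,3]$. Their support functions converge pointwise by definability. Being equi-Lipschitz, they converge uniformly on the unit sphere.

The limit set is convex, and it contains $\mathbb B\times\{3\}$ and a point of height at most $2$. It therefore has an interior point $(0,r_0)$ with $r_0<3$. Comparing support functions gives, for large $t$,

$$(1-\varepsilon)\widetilde{\mathcal C}_t+\varepsilon(0,r_0)\subset\widetilde{\mathcal C}_{\lambda t}.$$

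Take $v$ as in (ii) and put $r:=W(t,v)/\ell(t)\le2$. The inclusion gives $(\Lambda v+d,(1-\varepsilon)r+\varepsilon r_0)\in\mathcal C_{\lambda t}$. Hence some $w$ within $(\lambda t)^a$ of $\Lambda v+d$ satisfies

$$W(\lambda t,w)\le(r+3\varepsilon)\ell(\lambda t)\le\lambda^{-\eta_1}W(t,v)+4\varepsilon\ell(t)$$

for large $t$, uniformly in $v$. So (ii) holds too, contradicting the choice of $\ell(t)$. ∎

### A.4. The proof of Lemma 4: The virial argument

Fix $\theta\in(0,1/3)$, and put $N':=\lceil(1-\theta)N\rceil$ and $T:=s_N$. Let $\mathsf M$ denote the mean over $N'<k\le N$ with weights $h_k$. The total weight is $(\theta+o(1))T$.

For $N/2\le k\le N$, the hypotheses give

$$\ell\le\mathcal E_k\le2\ell,\qquad\|p_k\|\le2\sqrt\ell,\qquad\|v_k\|=o(T\sqrt\ell).$$

Also $1/N=o(\ell)$. From (7), hypothesis (i) and Lemma 2(c), we get

$$T\,\mathsf M\hat\delta_k\le(\gamma_\theta+o(1))\ell,\qquad\mathsf M\|\hat e_k\|^2=O(\ell/N),\qquad\gamma_\theta:=\frac{(1-\theta)^{-\eta_2}-1}{\theta}.\tag{16}$$

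For any matrix $S$ and vector $d$, (5) gives the virial identity

$$\langle p_k,Sv_k+d\rangle-\langle p_{k-1},Sv_{k-1}+d\rangle=h_k\langle p_{k-1},Sp_k\rangle-h_k\langle\hat e_k,Sv_k+d\rangle.$$

Sum it over the window and use (16) to replace $p_{k-1}$ by $p_k$ on the right. Uniformly for $\|S\|\le3$, this gives

$$\big|\mathsf M\langle\hat e_k,Sv_k+d\rangle-\mathsf M\langle p_k,Sp_k\rangle\big|\le\frac{5\sqrt\ell\,\|d\|}{\theta T}+o(\ell).\tag{17}$$

Define $\mathsf K:=\mathsf M\|p_k\|^2/\ell\in[0,4]$ and $\mathsf U:=\mathsf Mu_k/\ell\in[0,2]$. Then $\mathsf U+\mathsf K/2\ge1$.

*A fixed share of the energy is kinetic.* Let $j:=\lceil N/2\rceil$, let $x$ attain $\Delta(\beta_j)$, and put $w:=s_jx$. Then $\|w\|=o(T\sqrt\ell)$, and throughout the window

$$W(s_k,w)\le V_j(w)+\tfrac{h^2}2\|y^\dagger\|^2\le h^2\Delta(\beta_j)+O(1/N)=o(\ell).$$

Average (9) with $t=s_k$, and apply (17) with $S=I$ and $d=-w$. This gives $\mathsf U\le\mathsf K+o(1)$. Hence $\mathsf K\ge2/3-o(1)$.

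*Expansion removes energy.* Fix $\lambda$ and $\varepsilon$ as in Lemma 3, and a rational $a\in(0,(1-\eta_2)/2)$. Apply that lemma at $(T,\ell)$. For large $N$, every $v_k$ in the window is admissible, since $W(T,v_k)\le u_k\le2\ell$. Inserting the resulting points into (9) with $t=\lambda T$ gives

$$\begin{aligned}
\langle\hat e_k,(\Lambda-I)v_k+d\rangle+(1-\lambda^{-\eta_1})u_k\le{}&(\lambda T-s_k)\hat\delta_k+4\varepsilon\ell\\
&+(\lambda T)^a\|\hat e_k\|+C\big(\|\hat e_k\|^2+1/k\big).
\end{aligned}$$

By (16), the mean of the second line is $O(N^{a-1/2}\sqrt\ell+1/N)$. This is $o(\ell)$ by the choice of $a$. Averaging and using (16) and (17), we obtain

$$\big((1-2\varepsilon)\lambda^a-1\big)\mathsf K+(1-\lambda^{-\eta_1})\mathsf U\le(\lambda-1+\theta)\gamma_\theta+4\varepsilon+\frac{25\varepsilon}\theta+o(1).$$

The pair $(\mathsf K,\mathsf U)$ depends only on $N$ and $\theta$. Pass to a cluster point as $N\to\infty$, and let $\varepsilon\to0$. Then pass to a cluster point as $\theta\to0$, noting that $\gamma_\theta\to\eta_2$. Finally, divide by $\lambda-1$ and let $\lambda\to1$ and $a\to(1-\eta_2)/2$. The result is

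$$\eta_2\ge\frac{1-\eta_2}2\mathsf K+\eta_1\mathsf U=\eta_1\Big(\mathsf U+\frac{\mathsf K}2\Big)+\frac{1-\eta_1-\eta_2}2\mathsf K\ge\eta_1+\frac{1-\eta_1-\eta_2}3.$$

This is (10). ∎

### A.5. The proof of Theorem 7: Sharpness of the exponent

Both examples use variables $(x,z)$, the constraint $z=0$, the simple rule, $\dot y=0$ and $\beta_1=L=1$. Write $k\bar x^k=(v_k,w_k)$. In this subsection and the next, $v_k$ and $p_k=v_k-v_{k-1}$ refer to the $x$-block only, with $v_0=0$ and $p_0=x^0$. Then $\bar y^k=w_k$, and the iteration reads

$$(v_k,w_k)=\arg\min_{v,w}\Big\{kf(v/k,w/k)+\tfrac12\|v-v_{k-1}-p_{k-1}\|^2+\tfrac12\|w\|^2\Big\}.\tag{18}$$

We may assume $\sigma<1/10$. Take $f(x,z):=M(|x|^{5/3}-z)_+$. Then $\mathcal X^\star=\{0\}$, $\mathcal Y^\star=[0,M]$, $y^\dagger=0$ and $\Delta=0$. Put $U_k(v):=\frac12k^{-4/3}|v|^{10/3}$, and consider the recursion

$$p_{k-1}=p_k+U_k'(v_k),\qquad v_{k-1}=v_k-p_k.\tag{19}$$

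Convexity shows that $F_k:=\frac12p_k^2+U_k(v_k)$ is nonincreasing and at most $\frac12(x^0)^2$. If $M\ge|x^0|$, the solution of (19) therefore solves (18), with $w_k=\sqrt{2U_k(v_k)}$. Also $|v_k|=O(k^{2/5})$, so (11) holds with $\nu=6/5$.

*Choice of the starting point.* Fix a large $K$. The value $F_K$ is continuous in $x^0$ and vanishes at zero. It is unbounded, because (19) expresses $x^0$ continuously in terms of $(v_K,p_K)$. Choose $x^0$ with $F_K=1/K$, and put $M:=|x^0|$. By (19), every $F_k$ is positive.

*A lower bound on the energy.* Let $\omega_k:=F_k^{1/5}k^{-2/5}$, which is small for $k\ge K$. We have $|v_k|=O(\sqrt{F_k}/\omega_k)$ and $|U_k'(v_k)|=O(\omega_k\sqrt{F_k})$. Between $v_{k-1}$ and $v_k$, we have $U_k''=O(\omega_k^2)$. Taylor expansion in (19) gives

$$\begin{aligned}
F_{k-1}-F_k&=\tfrac4{3k}U_k(v_k)+O\big((\omega_k^2+k^{-2})F_k\big),\\
p_{k-1}v_{k-1}-p_kv_k&=\tfrac{10}3U_k(v_k)-p_k^2+O(\omega_kF_k).
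\end{aligned}$$

In particular, $F_k\ge F_{k-1}/2$ for $k>K$. Set $H_k:=F_k-p_kv_k/(4k)$. If $F_k\ge k^{-2}$, then $k\omega_k\ge k^{1/5}$, and the two expansions give

$$H_k=\big(1+O(k^{-1/5})\big)F_k,\qquad H_{k-1}=\Big(1+\frac1{2k}+O(\omega_k^2+k^{-6/5})\Big)H_k.\tag{20}$$

Put $a_k:=k^{1/2+\sigma}H_k$. We show by induction that $F_k\ge k^{-2}$ and $a_k\ge a_K$ for $k\ge K$. The two properties at $k-1$ imply $F_k\ge1/(8k)\ge k^{-2}$. If $F_k>k^{-1/2-\sigma}$, then $a_k\ge1/2\ge a_K$. Otherwise $\omega_k^2\le k^{-1-2\sigma/5}$, and (20) gives $a_k\ge a_{k-1}$ when $K$ is large. Thus

$$\liminf_{k\to\infty}k^{1/2+\sigma}F_k>0.\tag{21}$$

*From the energy to the dual estimate.* Suppose that $w_k=O(k^{-1/4-\sigma})$. Sum the identity

$$p_k^2=p_kv_k-p_{k-1}v_{k-1}+U_k'(v_k)v_{k-1}$$

over $N<k\le2N$. The last term is $O(w_k^2+w_{k-1}^2)$, and $p_kv_k=O(k^{2/5})$. Since $F_k$ is nonincreasing, we get $F_{2N}=O(N^{-1/2-2\sigma}+N^{-3/5})$. This contradicts (21). ∎

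### A.6. The proof of Theorem 8: A nonconvergent dual estimate

We realize (18) as a billiard with soft, receding walls. The four coordinates of $v_k$ are the heights of four balls. One ball bounces quickly while the others move slowly, and the fast ball hands its velocity to the next one before its walls have receded appreciably.

**Step 1: The problem.** A *wall* consists of a unit normal $\mathbf n\in\mathbb R^4$, a speed $\rho>0$ and an integer $m\ge4$. Put $\omega:=\tan(\pi/m)$. At time $k$, the wall has position $\omega^{-1}+\rho k$, and its *penetration* is

$$\sigma_k:=\langle\mathbf n,v_k\rangle-\omega^{-1}-\rho k.$$

Each wall will have an integer index. For $i\in\{0,1\}$, let $\phi_i(x)$ be the supremum of $\omega(\langle\mathbf n,x\rangle-\rho)$ over the walls whose index has parity $i$. Define

$$f(x,z):=\sum_{i=0}^1\big[-z_i+2(\phi_i(x)-z_i)_+\big],\qquad(x,z)\in\mathbb R^4\times\mathbb R^2.$$

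For the walls below, $\omega\to0$ and $\rho\to0$. Both parities and all signed coordinate normals occur infinitely often. Hence $\phi_0$ and $\phi_1$ are nonnegative, convex and $1$-Lipschitz, and their only common zero is the origin. It follows that $\mathcal X^\star=\{0\}$, $\mathcal Y^\star=[1,3]^2$ and $y^\dagger=(1,1)$. The point $(0,\beta y^\dagger)$ shows that $\Delta(\beta)\le2\beta^2$.

Suppose that a trajectory obeys

$$p_k=p_{k-1}-\sum_{\text{walls}}\omega^2(\sigma_k)_+\mathbf n.\tag{22}$$

Suppose also that at each time it penetrates at most one wall of each parity, with $\omega\sigma_k\le2$. Then it satisfies the optimality conditions of (18). The $i$th component of $\bar y^k=w_k$ is $1+\omega\sigma_k$ if a wall of parity $i$ is penetrated, and $1$ otherwise. It remains to construct such a trajectory.

**Step 2: One collision.** Suppose that before a collision $\sigma_k=u(k-\vartheta)$, with $u>0$. We claim that the collision lasts at most $m$ steps and is followed by

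$$\sigma_k=-r_mu(k-\vartheta-m),\qquad r_m:=\cos^m(\pi/m)=1-\frac{\pi^2}{2m}+O(m^{-2}).\tag{23}$$

We also claim that

$$u/4\le\max_k\omega\sigma_k\le u.\tag{24}$$

Motion orthogonal to $\mathbf n$ is unaffected by the collision.

Inside the wall, (22) reads $(1+\omega^2)\sigma_k=2\sigma_{k-1}-\sigma_{k-2}$. The characteristic roots are $\cos(\pi/m)e^{\pm\mathrm i\pi/m}$. Start this linear recursion from the values at $k_0-1$ and $k_0:=\lfloor\vartheta\rfloor$. Its solution is nonpositive at $k_0$ and positive at $k_0+1$, so it is nonnegative for $k_0<k\le k_0+m$. A shift by $m$ steps multiplies it by $-r_m$. This proves (23).

The quantity $(\sigma_k-\sigma_{k-1})^2+\omega^2(\sigma_k)_+^2$ is nonincreasing, which gives the upper bound in (24). The lower bound follows from $\sum\omega^2(\sigma_k)_+=(1+r_m)u$ and $m\omega\le4$.

**Step 3: The walls.** Put $T_j:=2^{j^2}$ and $q_j:=T_j^{-0.3}$. Let $\mathbf e_j$ be coordinate vector number $j$ modulo $4$. Fix a large integer $J$, and use the following walls.

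| Wall | Indices | Normal | Exponent $\alpha$ |
|---|---|---|---|
| ceiling $j$ | $j\ge J$ | $\mathbf e_j$ | $0.7$ |
| floor $j$ | $j\ge J$ | $-\mathbf e_j$ | $0.35$ |
| gate $j$ | $j>J$ | $-(\mathbf e_{j-1}+\mathbf e_j)/\sqrt2$ | $0.3$ |

Each wall has speed $\rho:=jT_{j+4}^{\alpha-1}$ and an integer $m\in[T_j^\alpha,4T_j^\alpha]$. For all floors and for ceiling $J$, take $m=\lceil T_j^\alpha\rceil$. The other integers are chosen in Step 4.

All estimates below hold as $j\to\infty$, uniformly in $J\le j$. We use $T_{j+1}/T_j\to\infty$ and $T_{j+i}=T_j^{1+o(1)}$ for fixed $i$. Direct calculation gives

$$\rho T_{j+1}\le j2^{-0.4j}\,T_j^\alpha.\tag{25}$$

Thus a wall of index $j$ stays at a position of order $T_j^\alpha$ until time $2T_{j+1}$.

Later walls with the same normal have positions at least of order $T_{j+4}^\alpha$. From time $T_j/10$ on, earlier walls with that normal have positions at least $(j-4)T_j^\alpha/10$. We obtain a separation property:

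> (S) From time $T_j/10$ on, a point with $\langle\mathbf n,v\rangle\le CT_j^\alpha$ can penetrate only wall $j$ among the walls with normal $\mathbf n$.

The restriction on time is unnecessary if no earlier wall has this normal.

**Step 4: The motion.** Start with

$$x^0:=\mathbf e_J+q_{J+1}\mathbf e_{J+1}+q_{J+2}\mathbf e_{J+2}+q_{J+3}\mathbf e_{J+3}.$$

We construct times $t_J=0$ and $t_j=(1+o(1))T_j$ for $j>J$. *Ball $j$* is coordinate $j$ modulo $4$ during one slow excursion and the fast phase that follows it.

During stage $j$, which runs from $t_j$ to $t_{j+1}$, ball $j$ is fast. It bounces between ceiling $j$ and floor $j$ with flight speed in $[1/2,3/2]$. Each ball $i\in\{j+1,j+2,j+3\}$ is slow. It was launched at time $O(T_{i-3})$, from a height of absolute value $O(T_{i-3}^{0.3})$, with upward speed $(1+o(1))q_i$.

Put $i:=j+1$. Let $t_i$ be the first integer time from $T_i$ on at which ball $j$ is descending with height in $[0,2]$. Then $t_i=T_i+O(T_j^{0.7})$.

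*Choice of ceiling $i$.* Ball $i$ rises along a line $b+qk$, where $b=o(T_i^{0.7})$ and $q=(1+o(1))q_i$. By (23), its outgoing line has the following height at time $t_i$:

$$H(m)=(1+r_m)\cot(\pi/m)+\rho t_i-r_m\big[(q-\rho)(t_i-m)+b\big].$$

On the permitted range of $m$, (25) and $r_{m+1}-r_m=O(m^{-2})$ give

$$H(m)=\frac{2m}\pi-(1+o(1))T_i^{0.7},\qquad H(m+1)-H(m)=\frac2\pi+o(1).$$

Choose $m$ with $H(m)\in[0,1]$. Ball $i$ then meets its ceiling at time $(1/2+o(1))T_i$ and descends with speed $q'=(1+o(1))q_i$. This choice does not affect ball $j$ or $t_i$.

*Choice of gate $i$.* At time $t_i$, balls $j$ and $i$ have heights in $[0,2]$ and velocities $-u$ and $-q'$, with $u\in[1/2,3/2]$. They now meet gate $i$. Give this gate the integer

$$m:=\Big\lceil\frac{\pi^2u}{4(q'-q_{i+3})}\Big\rceil,$$

which lies in the permitted range. The collision ends after $O(T_i^{0.3})$ steps, and both heights remain $O(T_i^{0.3})$ in absolute value.

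By (23), each of the two velocities increases by $\frac{1+r_m}2(u+q'-\sqrt2\rho)$. Ball $i$ therefore leaves with speed $u+O(q_i)$. Ball $j$ leaves with velocity

$$q'-\frac{\pi^2u}{4m}+O(T_i^{-0.6})=q_{i+3}+O(T_i^{-0.6})=(1+o(1))q_{i+3}.$$

It becomes the slow ball $i+3$, with the required launch data.

*The fast speed persists.* Stage $j$ contains $O(T_{j+1}/T_j^{0.7})$ bounces of the fast ball. Each changes its speed by $O(1/m+\rho)$. By (25), the total change, including the gate collision, is

$$O\big(T_j^{-0.05+o(1)}+j2^{-0.4j}\big).$$

This is summable. For large $J$, the flight speed of the fast ball thus stays in $[1/2,3/2]$ forever, which closes the induction.

**Step 5: No other contact occurs.**

*Ceilings and floors.* For the fast ball, (24) and (S) exclude all other ceilings and floors. A slow ball $i$ starts below the earlier ceilings of its coordinate. These recede at speed at least $(i-4)q_i$, so it never reaches them. Its height is $O(T_i^{0.7})$, so it does not reach later ceilings either.

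During and just after the collision with gate $i$, the two heights involved are at least $-CT_i^{0.3}$. By (S), only floors $i-1$ and $i$ could matter. Their depths are at least $T_i^{0.35-o(1)}$, so they are not reached.

*Gates.* A gate can be penetrated only if two heights have a negative sum. During the first $T_j^{0.65}$ steps of a stage $j>J$, balls $j+1$ and $j+2$ have heights at least $T_j^{0.7-o(1)}$. The other two heights are at least $-CT_j^{0.3}$. By (S), only gate $j$ can be penetrated, and after the intended collision the pair moves away from it.

During the rest of that stage, and throughout stage $J$, all slow balls have nonnegative height. The fast ball is below zero only on its visits to the floor, where its depth is $O(T_j^{0.35})$. Each such visit is separated from both $t_j$ and $t_{j+1}$ by a trip to the ceiling, which takes time of order $T_j^{0.7}$. At these visits, every slow ball therefore has height at least $T_j^{0.4-o(1)}$. No sum of two heights is negative.

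*Simultaneous contacts.* These involve only ceiling $j+1$ and either ceiling $j$ or floor $j$. Such walls have opposite parities and orthogonal normals, so Step 2 applies to each separately. By (24), we always have $\omega\sigma_k\le2$.

**Step 6: Conclusion.** By Step 1, the constructed trajectory is the ASGARD trajectory. It satisfies $\|v_k\|\le k^{0.7+o(1)}$, so (11) holds with $\nu=1/2$. At infinitely many times no wall is penetrated, and then $\bar y^k=y^\dagger$. Every collision of a fast ball with its ceiling has relative speed at least $0.4$. By (24), $\|\bar y^k-y^\dagger\|\ge1/10$ at some step of each such collision. ∎

### A.7. The proof of Proposition 9: A slower homotopy

Put $d_k:=\hat\delta_k+\|\bar e_k\|^2+\|\hat y^k-\bar y^{k-1}\|^2$. We have

$$\xi_{k-1}+A^\top\hat y^k=\bar e_{k-1}+A^\top(\hat y^k-\bar y^{k-1}).$$

Applying (12) to $(\xi_{k-1},\hat y^k)$ therefore gives

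$$\|\hat y^k\|^2\ge\|y^\dagger\|^2-\varepsilon-2M(d_{k-1}+d_k).$$

Insert this into (7) and sum. The first three terms on the right of (7) contribute at least $h_{k-1}d_k/2$. The unfavorable coefficient of $d_k$ is at most $M(h_{k+1}^2-h_{k-1}^2)=o(h_{k-1})$, so it is absorbed for large $k$. Hence

$$V_k(v_k)\le E_k\le C_\varepsilon-\tfrac{h_k^2}2\big(\|y^\dagger\|^2-\varepsilon\big).$$

Dividing by $h_k^2$ gives $\limsup_k\Gamma_{\beta_k}(\bar x^k)\le\varepsilon/2$. Since $\varepsilon$ is arbitrary, (4) completes the proof. ∎
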